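# Packing Dimension and the Logarithmic Regret of Thresholded Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholded linear bandit, each arm in $[0,1]^d$ has a known linear cost, and the mean of a Bernoulli revenue jumps across an unknown hyperplane. The problem-dependent regret bound of Mehta et al. (2023) grows like $d\log^2T$. We study how far it can be improved as the known horizon $T$ tends to infinity, on a full-measure class of nondegenerate instances that we call regular.

When an arm on the hyperplane is optimal, the answer is a family of explicit constants $C_s$, $0\le s\le1$, that do not depend on $d$. A consistent algorithm can have regret at most $(C_s+o(1))\log T$ on a given set of thresholds if and only if that set has packing dimension at most $s$. Thus the Graves–Lai constant $C_0$ is attainable on any countable set, yet every consistent algorithm misses it at almost every threshold. The optimal constant almost everywhere is $C_1$, which can be nearly twice as large.

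When the zero arm is optimal, we attain another dimension-free constant. It becomes tight as $d$ grows, provided that reaching the hyperplane costs less than saturating any one coordinate. For a fixed cost vector, our upper bounds can be combined with the worst-case guarantee of any other algorithm at an additive cost of $O(\log^3T)$.

## 1 INTRODUCTION

For stochastic bandits with finitely many arms, the best regret on a fixed instance is well understood. A change of measure gives a lower bound $C\log T$ (Lai and Robbins, 1985; Graves and Lai, 1997), and under continuity conditions one algorithm attains it on all instances at once (Combes et al., 2017). We show that this fails for the thresholded linear bandits of Mehta et al. (2023). Their vending example suggests why.

**Finding and Checking an Offer** A vendor chooses quality levels $a\in[0,1]^d$ at cost $\langle v,a\rangle$. A consumer buys with probability $p_1$ if $\langle\theta,a\rangle\ge\tau$, and with a smaller probability $p_0$ otherwise. If the extra sales justify the expense, the best offer is the cheapest one that reaches the threshold.

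The vendor then has two tasks. She must *find* this offer to within about $1/T$, because excess quality is paid for in every round. She must also *check*, with error probability about $1/T$, that no much cheaper offer would do. Both tasks require offers that fall just short, and these are expensive. The usual lower bound charges only for checking. Can the same pulls serve both purposes?

In general they cannot. Take $d=1$ and fix an alternative instance with a low threshold. Under this alternative, a good algorithm settles on a noticeably higher threshold with probability at most about $1/T$. There are about $T$ distinguishable higher thresholds, and they must share this probability, so a typical one receives $1/T^2$. When such a threshold is the true one, the algorithm needs $2\log T$ units of evidence rather than $\log T$. A set of dimension $s$ contains about $T^s$ distinguishable thresholds and needs $(1+s)\log T$.

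For $d>1$, one might expect to pay again for each direction in which the hyperplane could tilt. However, a single arm just below the hyperplane, surrounded by nearly optimal arms just above it, rules out all harmful tilts together.

This paper makes four contributions. The first three concern a fixed regular instance (Definition 1) as the known horizon tends to infinity.

- When the hyperplane is optimal, we identify the optimal coefficient of $\log T$ for almost every threshold. It is independent of $d$ and strictly exceeds the Graves–Lai constant.
- In the same case, we characterize the sets of thresholds on which each intermediate coefficient $C_s$ is attainable.
- When arm $\mathbf 0$ is optimal, we attain a dimension-free coefficient. If the cheapest arm on the hyperplane costs less than $\min_jv_j$, a lower bound matches it as $d\to\infty$.
- For fixed $v$, our algorithm is also within $O(\log^3T)$ of any chosen fallback algorithm on every instance, regular or not.

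Section 2 describes the setting and earlier work. Sections 3 and 4 treat the two cases, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2 PROBLEM SETTING

The learner knows $T$ and a cost vector $v\in(0,\infty)^d$. The unknown instance is $\nu=(\theta,\tau,p_0,p_1)$, where $\theta\in[0,\infty)^d$, $0<\tau\le\|\theta\|_1$ and $0\le p_0<p_1\le1$. An arm $a\in[0,1]^d$ is *positive* if $\langle\theta,a\rangle\ge\tau$ and *negative* otherwise. Pulling it costs $\langle v,a\rangle$ and returns an independent Bernoulli revenue. The mean $\mu(a)$ is $p_1$ for positive arms and $p_0$ for negative arms.

Let $c^*$ be the least cost of a positive arm, let $\mathrm{kl}$ be the Bernoulli relative entropy, and put
$$\Delta=p_1-p_0,\qquad D=\mathrm{kl}(p_0,p_1),\qquad L=\log T.$$
The *gap* of arm $a$ is $\max\{p_0,p_1-c^*\}-\mu(a)+\langle v,a\rangle$, which is at most $G:=1+\|v\|_1$. The regret $\mathcal R_T(\nu)$ is the expected sum of the gaps of the pulled arms. If $c^*<\Delta$ we say that *the hyperplane is optimal*. If $c^*>\Delta$, arm $\mathbf 0$ is optimal.

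**Definition 1.** An instance is *regular* if $0<p_0<p_1<1$, $c^*\ne\Delta$, and the cheapest positive arm $a^*$ is unique and is not a vertex of the cube. An algorithm is *consistent* if $\mathcal R_T(\nu)=o(T^\gamma)$ for every regular $\nu$ and every $\gamma>0$.

As Mehta et al. observe, $a^*$ is found by filling coordinates in decreasing order of $\theta_j/v_j$. Hence $c^*$ is a continuous, strictly increasing, piecewise linear function of $\tau$. If these ratios are distinct and $0<p_0<p_1<1$, all but finitely many thresholds give a regular instance.

We use coordinates adapted to an edge of the cube. Suppose the edge runs in direction $\ell$ and fixes each coordinate $j\ne\ell$ at $\bar a_j\in\{0,1\}$. Let $o$ be the point of cost zero on the line through the edge, and set
$$u=\frac{e_\ell}{v_\ell},\qquad f_j=(1-2\bar a_j)\Big(\frac{e_j}{v_j}-u\Big),\qquad [c,r]=o+cu+\sum_{j\ne\ell}r_jf_j .$$
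Every point of $\mathbb R^d$ is uniquely of the form $[c,r]$, and its cost is $c$. Every arm has $r_j=v_j|a_j-\bar a_j|\ge0$.

**Proposition 2.** *In a regular instance, $a^*$ lies in the relative interior of an edge. In the coordinates of that edge, there is a vector $\lambda$ with positive entries such that*
$$[c,r]\text{ is positive}\iff c\ge c^*+\langle\lambda,r\rangle.\tag{1}$$

*Proof.* The unique minimizer of a linear function over the positive arms is a vertex of that polytope, so it lies on an edge of the cube. We have $\langle\theta,u\rangle>0$ and $\langle\theta,a^*\rangle=\tau$, since otherwise $a^*_\ell$ could be decreased. This gives (1) with $\lambda_j=-\langle\theta,f_j\rangle/\langle\theta,u\rangle$. If $\lambda_j\le0$, a small step from $a^*$ along $f_j$ would give a second cheapest positive arm. □

We also need two notions of dimension (Falconer, 2003, Chapter 3). For a bounded set $F\subset\mathbb R$, let $\mathcal N(F,\delta)$ be the least number of intervals of length $\delta$ that cover it. The *upper box dimension* and the *packing dimension* are
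$$\overline{\dim}_BF=\limsup_{\delta\to0}\frac{\log\mathcal N(F,\delta)}{\log(1/\delta)},\qquad \dim_PF=\inf\Big\{\sup_i\overline{\dim}_BF_i:\ F\subseteq\bigcup_{i\ge1}F_i\Big\}.$$
Countable sets have packing dimension $0$, and sets of positive Lebesgue measure have packing dimension $1$.

**Related Work** When the hyperplane is optimal, Mehta et al. (2023) prove finite-time bounds with leading term $\log^2(T)/\Delta$ for their one-dimensional algorithm Leftist, and $d\log^2(T)/\Delta$ for MD-Leftist. The second bound assumes $\Delta\le\min\{1,\min_jv_j\}/16$ and a known lower bound on the nonzero entries of $\theta$. Their lower bounds use instances that change with $T$. Nguyen (2025) studies unions of axis-parallel halfspaces, and Bacchiocchi et al. (2025) give worst-case bounds for several jumps in one dimension. For pricing with two unknown valuations, Cesa-Bianchi et al. (2019) obtain regret $O(\log T\log\log T)$ on a fixed instance. Graf and Thuot (2026) study the sample complexity of locating jumps. We know of no earlier problem-dependent lower bound or exact constant for thresholded linear bandits.

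Several of our tools come from information theory. That the costs of finding and checking add up is familiar from coding with feedback (Burnashev, 1976), and our search-then-confirm structure follows Yamamoto and Itoh (1979). The quantity $D$ is the capacity per unit cost (Verdú, 1990) of a channel whose positive input is free. Our search is a lopsided form of probabilistic bisection (Horstein, 1963; Burnashev and Zigangirov, 1974). It favors the cheap side of the threshold, as in Kleinberg and Leighton (2003), and screens the visited points with a simpler search, as in Gretta and Price (2023).

Lower bounds that hold outside a small set of parameters appear in universal coding (Rissanen, 1984), and Athreya et al. (2007) characterize packing dimension by betting strategies. Finally, the directions $f_j$ are those of the MultiCoordinateCompare routine of Mehta et al. Here all the comparisons share one negative arm.

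## 3 THE CASE OF AN OPTIMAL HYPERPLANE

For a regular instance with $c^*<\Delta$ and for $s>-1$, define
$$C_s(\nu)=c^*\,\frac{1+s}{D}+(\Delta-c^*)\max\left\{\frac{1+s}{D},\ \frac1{\mathrm{kl}(p_0,\,p_1-c^*)}\right\}.\tag{2}$$
To read this formula, note that a negative arm has gap $\Delta-c^*$ plus its own cost. The learner needs $(1+s)L/D$ negative pulls of cost close to $c^*$. It also needs $L/\mathrm{kl}(p_0,p_1-c^*)$ negative pulls in total to rule out arm $\mathbf 0$.

### 3.1 Lower Bounds

Fix $(\theta,p_0,p_1)$, and let $\nu_c$ be the instance whose threshold gives $c^*=c$. Let
$$I=\{c<\Delta:\ \nu_c\text{ exists and is regular}\}.$$
This set is open, because a small change in $\tau$ alters only $c^*$ in (1). Indexing by $c$ rather than by $\tau$ changes neither null sets nor packing dimension.

**Theorem 3.** *Every consistent algorithm satisfies the following.*

*(a) For every $c\in I$, $\ \liminf_T\mathcal R_T(\nu_c)/\log T\ge C_0(\nu_c)$.*

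*(b) For every $s\in[0,1]$,*
$$\dim_P\Big\{c\in I:\ \limsup_T\frac{\mathcal R_T(\nu_c)}{\log T}\le C_s(\nu_c)\Big\}\le s.$$

*(c) For almost every $c\in I$, $\ \liminf_n\mathcal R_{2^n}(\nu_c)/\log2^n\ge C_1(\nu_c)$. If the algorithm does not use the horizon, the same holds along all $T$.*

Part (a) is what the argument of Graves and Lai yields from fixed alternatives, so we call $C_0$ the Graves–Lai constant. By Theorem 5 below, no lower bound that holds at every instance can be larger.

### 3.2 Rightist Algorithm

We call our algorithm Rightist, because its search stays mostly on the positive side of the threshold. It takes a set $F\subseteq[0,1]$ of favored costs, which may be empty, and a fallback algorithm $\mathcal B$. Its parameters are
$$\eta=\frac1{\log L},\qquad k=\lceil L^{1/4}\rceil,\qquad\rho=\frac1{TL},\qquad h=\frac\rho L,\qquad\beta=L+\sqrt L.$$

**Algorithm 1: Rightist**

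1. If $T$ is below the absolute constant $T_0$ of Lemma 13, run $\mathcal B$ throughout.
2. Otherwise make up to $\lceil L\rceil$ *attempts*, each with fresh data. An attempt first runs Calibrate. If $\hat c<\hat p_1-\hat p_0$, it then runs Search and ConfirmEdge. If not, it runs ConfirmZero (Section 4).
3. Abandon an attempt if it would exceed $L^2$ pulls, leave the cube, or use an undefined quantity.
4. Once an attempt accepts an arm, pull that arm until time $T$. If no attempt accepts, run $\mathcal B$ with horizon parameter $T$ for the remaining rounds.

The first subroutine estimates the instance roughly, using $o(L)$ pulls.

**Algorithm 2: Calibrate**

1. Pull arms $\mathbf 0$ and $\mathbf 1$ each $k^2$ times, obtaining means $\hat p_0$ and $\hat p_1$. Abandon unless $0<\hat p_0<\hat p_1<1$. From now on, to *test* an arm is to pull it $k$ times and declare it positive if its mean is at least $(\hat p_0+\hat p_1)/2$.
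2. Bisect the segment $\{\omega\mathbf 1:0\le\omega\le1\}$ with $k$ tests, obtaining an estimate $\hat\omega_0$ of where the label changes. Do the same on each segment $\{\omega(\mathbf 1-\eta e_j)\}$ to obtain $\hat\omega_j$. Set $\hat w_j=(1/\hat\omega_0-1/\hat\omega_j)/\eta$.
3. Find the cheapest arm with $\langle\hat w,a\rangle\ge1$. Abandon unless it is unique and not a vertex. Adopt the coordinates of its edge, and write the constraint as $c\ge\hat c+\langle\hat\lambda,r\rangle$.

The search runs on a line parallel to this edge and slightly inside the cube:
$$a(x)=[x,\rho\mathbf 1],\qquad x\in W:=[\hat c-1/L,\ \hat c+1/L].$$
The set $F$ enters only through a prior on $W$. For each $n\ge1$, choose a countable cover of $F$ by nonempty subsets of $[0,1]$ of upper box dimension at most $\dim_PF+1/n$. List all these sets, together with $[0,1]$, as $F_1,F_2,\dots$, allowing repetitions. Give weight $2^{-i}$ to the uniform distribution on the $2/T$-neighborhood of $F_i$, and let $\pi_0$ be the resulting mixture conditioned on $W$.

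Write $P_p(1)=p$, $P_p(0)=1-p$, and $\bar p=\eta\hat p_0+(1-\eta)\hat p_1$.

**Algorithm 3: Search.** For $n=1,2,\dots$:

1. Choose $x_n$ with $\pi_{n-1}((x_n,\infty))=\eta$. Pull $a(x_n)$ once and observe $Y_n$. We call this an *update pull*.
2. Multiply $\pi_{n-1}$ by $P_{\hat p_0}(Y_n)/P_{\bar p}(Y_n)$ on $(x_n,\infty)$ and by $P_{\hat p_1}(Y_n)/P_{\bar p}(Y_n)$ on $(-\infty,x_n]$. The result is a probability measure $\pi_n$.
3. If $k^2$ divides $n$, hold a *checkpoint*. Sort $x_1,\dots,x_n$ together with the endpoints of $W$, treating the left endpoint as negative and the right endpoint as positive. By binary search with tests, find consecutive values $x^-<x^+$ between which the label changes. Stop if $x^+-x^-\le h$.

To confirm the result, we use the arms
$$z=a(x^-),\qquad z^+=a(x^+),\qquad z_j=z-\rho f_j\ \ (j\ne\ell),\qquad\hat a=[x^-+1/T,\ 2\rho\mathbf 1].$$
Let $\mathcal P$ consist of $z^+$, $\hat a$ and the $z_j$. The next lemma is the reason that $d$ does not appear in (2).

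**Lemma 4.** *Take any instance and the coordinates of any edge. If $z$ is negative and every arm of $\mathcal P$ is positive, then $c^*\ge x^--1/T$.*

*Proof.* For each $j\ne\ell$ we have $\langle\theta,f_j\rangle=\langle\theta,z-z_j\rangle/\rho<0$. Also $\langle\theta,u\rangle\ge0$. An arm $[c,r]$ with $c\le x^--1/T$ has $r\ge0$, so
$$\langle\theta,[c,r]\rangle\le\langle\theta,[x^--1/T,\mathbf 0]\rangle=\langle\theta,2z-\hat a\rangle<\tau.\qquad\square$$

When the search succeeds, the arms in $\mathcal P$ have gap $O(1/T)$, and only $z$ is expensive. For a sample of size $n$ and mean $\hat p$, define the upper confidence bound
$$U=\sup\{q\in[\hat p,1]:\ n\,\mathrm{kl}(\hat p,q)\le\beta\}.$$

**Algorithm 4: ConfirmEdge**

1. Pull each arm of $\mathcal P$ exactly $\lceil L/\eta^4\rceil$ times. Let $\underline p$ be the least of their empirical means, minus $\eta^2$.
2. Pull $z$ exactly $n_1=\lceil(1+\eta)L/\mathrm{kl}(\hat p_0,\hat p_1)\rceil$ times. Let $U_z$ be the confidence bound of this sample.
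3. Pool these outcomes with those of the update pulls that have $x_n\le x^-$. Add pulls of arm $\mathbf 0$ until the pool has size at least $n_2=\lceil(1+\eta)L/\mathrm{kl}(\hat p_0,\hat p_1-\hat c)\rceil$. Let $U_{\rm pool}$ be its confidence bound.
4. Accept $\hat a$ if $U_z<\underline p$ and $U_{\rm pool}<\underline p-x^-$.

**Theorem 5.** *For any $F$ and $\mathcal B$, and every regular instance $\nu$ with $c^*<\Delta$, Rightist satisfies*
$$\limsup_T\frac{\mathcal R_T(\nu)}{\log T}\le C_1(\nu).$$
*If moreover $c^*\in F$, the bound holds with $C_s(\nu)$, where $s=\dim_PF$.*

Rightist is consistent by Theorems 5 and 9. Together with Theorem 3(b), this gives the characterization.

**Corollary 6.** *Fix $(\theta,p_0,p_1)$, a set $F\subseteq I$, and $s\in[0,1]$. Some consistent algorithm satisfies*
$$\limsup_T\frac{\mathcal R_T(\nu_c)}{\log T}\le C_s(\nu_c)\quad\text{for all }c\in F$$
*if and only if $\dim_PF\le s$.*

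**Remark 7.** The least attainable $s$ is $0$ for the rational costs, $\log2/\log3$ for a middle-thirds Cantor set, and $1$ for an interval. We always have $C_1>C_0$, and $C_1/C_0\to2$ as $c^*\to0$. By Pinsker's inequality,
$$C_1\le\frac1\Delta+\frac1{2(\Delta-c^*)}.$$
So on regular instances, both the second logarithm and the dimension disappear from the leading term.

The independence from $d$ does not extend to all irregular instances.

**Proposition 8.** *Let $d\ge2$, $0<p_0<p_1<1$ and $v=\frac\Delta{2d}\mathbf 1$. If an algorithm has regret $o(T^\gamma)$ on every instance for every $\gamma>0$, then on the instance with $\theta=\mathbf 1$ and $\tau=d$ it satisfies $\liminf_T\mathcal R_T/\log T\ge d\Delta/(2D)$.*

## 4 THE CASE OF AN OPTIMAL ZERO ARM

For a regular instance with $c^*>\Delta$, let $K(\nu)$ be the value of
$$\begin{aligned}\min_{\alpha_0,\alpha_1\ge0}\quad&c^*\alpha_0+(c^*-\Delta)\alpha_1\\ \text{subject to}\quad&\alpha_0\,\mathrm{kl}(p_0,q)+\alpha_1\,\mathrm{kl}(p_1,q)\ge1\quad\text{for all }q\in[p_0,p_1],\\&\alpha_1\,\mathrm{kl}(p_1,p_0+c^*)\ge1.\end{aligned}\tag{3}$$
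The last constraint is omitted if $p_0+c^*\ge1$. The value depends only on $(p_0,p_1,c^*)$.

The learner must now rule out cheap positive arms in all $d$ directions. It does so by pulling many close pairs of arms that straddle the hyperplane in general position. A substantially different hyperplane can separate at most $d-1$ of these pairs.

**Algorithm 5: ConfirmZero**

1. Solve (3) at $(\hat p_0,\hat p_1,\hat c)$ to obtain $(\hat\alpha_0,\hat\alpha_1)$.
2. Let $m=\lceil\eta^{-2}\rceil$. For $i=1,\dots,m$, put
$$r^i=\eta\big(i/m,\ (i/m)^2,\dots,(i/m)^{d-1}\big),\qquad a_i^\pm=\big[\hat c+\langle\hat\lambda,r^i\rangle\pm1/L,\ r^i\big].$$
3. Draw $2m+1$ batches: $\lceil(1+\eta)\hat\alpha_0L/m\rceil$ pulls of each $a_i^-$, $\lceil(1+\eta)\hat\alpha_1L/m\rceil$ pulls of each $a_i^+$, and $\lceil L/\eta^4\rceil$ pulls of $\mathbf 0$.
4. For an instance $\nu'$ with mean revenue $\mu'$, let $S(\nu')=\sum_an_a\,\mathrm{kl}(\hat\mu_a,\mu'(a))$. The sum is over batches, with sizes $n_a$ and means $\hat\mu_a$. Accept $\mathbf 0$ if $S(\nu')>\beta$ for every $\nu'$ in which $\mathbf 0$ is not optimal.

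**Regret Guarantees** We give an upper bound, a lower bound that matches it in high dimension, and a guarantee for all instances.

**Theorem 9.** *For any $F$ and $\mathcal B$, and every regular instance with $c^*>\Delta$, Rightist satisfies $\limsup_T\mathcal R_T/\log T\le K$.*

**Theorem 10.** *On every regular instance with $\Delta<c^*<\min_jv_j$, every consistent algorithm satisfies*
$$\liminf_T\frac{\mathcal R_T}{\log T}\ge K\left(1-3\sqrt{\frac{KD}{d\,\Delta}}\right).$$

Thus $K$ is the smallest upper bound that depends only on $(p_0,p_1,c^*)$.

**Theorem 11.** *On every instance and for every $T\ge2$, the regret of Rightist is at most that of $\mathcal B$ plus $O(G\log^3T)$, with an absolute implied constant.*

**Remark 12.** Mehta et al. (2023, Remark 7) attribute the absence of a logarithmic bound for Leftist, when arm $0$ is optimal and $\Delta$ is small, to its near-minimax worst case. For fixed regular instances, the two goals are compatible. With $d=1$, fixed $v$ and $\mathcal B$ equal to Leftist, Rightist inherits the $O(\sqrt T\log T)$ bound of their Theorem 6 and has logarithmic regret on every regular instance. This does not contradict their Theorem 8, whose instances depend on $T$.

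## 5 DISCUSSION

On regular instances where the hyperplane is optimal, the coefficient of $\log T$ does not depend on the dimension of the arm space. It does depend on the dimension of the set of thresholds that the learner wants to serve equally well.

The logarithmic guarantees are asymptotic. Their lower-order terms depend on $d$ and on the distance to irregularity, and our parameter choices take effect only at impractically large horizons. We have not determined the exact constant in fixed dimension when arm $\mathbf 0$ is optimal, nor on irregular instances. It also remains open whether $C_1$ is attainable without knowing $T$.

## A Analysis of Rightist

We use the inequalities of Hoeffding, Azuma and Pinsker, and two consequences of the Chernoff bound. For $n$ independent Bernoulli($p$) variables with mean $\hat p$ and confidence bound $U$,
$$\Pr(\hat p=x)\le e^{-n\,\mathrm{kl}(x,p)},\qquad\Pr(p>U)\le e^{-\beta}.\tag{4}$$

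### A.1 Accepted arms are nearly optimal

**Lemma 13.** *There is an absolute constant $T_0$ such that, for all $T\ge T_0$ and every instance, an attempt accepts an arm of gap greater than $2/T$ with probability at most $1/(TL)$.*

*Proof.* Consider ConfirmEdge first. Among the update pulls and the pulls in its steps 2 and 3, list in order the outcomes $\zeta_1,\zeta_2,\dots$ of those whose arm is truly negative. Whether a pull is listed is determined before its outcome is drawn. We may therefore regard the list as an initial segment of an i.i.d. Bernoulli($p_0$) sequence.

An attempt that reaches the acceptance step has $|\mathcal P|\le L^2$. By Hoeffding's inequality and (4), outside an event of probability at most $(2L^2+1)e^{-\beta}$, such an attempt satisfies:

- $\underline p\le\mu(a)$ for every $a\in\mathcal P$;
- $\mu(z)\le U_z$;
- $p_0$ is at most the confidence bound of $\zeta_1,\dots,\zeta_n$ for every $n\le L^2$.

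Suppose these hold and $\hat a$ is accepted. Then $\mu(z)<\mu(a)$ for all $a\in\mathcal P$, so $z$ is negative and every arm of $\mathcal P$ is positive. Lemma 4 gives $c^*\ge x^--1/T$.

Labels are monotone along $a(\cdot)$, and no $x_n$ lies strictly between $x^-$ and $x^+$. Since $z$ is negative and $z^+$ is positive, the pool is exactly the list of the $\zeta_i$. Thus $p_0\le U_{\rm pool}<p_1-x^-$. The gap of $\hat a$ is therefore
$$\max\{p_0,p_1-c^*\}-(p_1-x^--1/T)\le2/T.$$

Now consider ConfirmZero. If $\mathbf 0$ is not optimal in the true instance $\nu$, acceptance requires $S(\nu)>\beta$. Given the design, there are at most $(L^2+1)^{2m+1}$ possible vectors of batch means. By (4), each one with $S(\nu)>\beta$ has probability at most $e^{-\beta}$.

The total error probability is at most $T^{-1}\exp(O(\log^3L)-\sqrt L)$, with an absolute constant. This is at most $1/(TL)$ for large $T$. We take $T_0$ large enough that also $\eta<1$ and $L^2\lceil L\rceil\le T$. □

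### A.2 Analysis of Calibrate

In Sections A.2–A.5, fix a regular instance and let $T$ be large. Asymptotic notation hides deterministic quantities that may depend on the instance, on $d$ and $v$, and on the sets $F_i$. *With high probability* means with probability $1-o(L^{-4})$. Put $\varepsilon=L^{-1/8}$, which is eventually smaller than any fixed power of $\eta$.

**Lemma 14.** *Calibrate uses $o(L)$ pulls. With high probability, $|\hat p_0-p_0|\le\varepsilon$ and $|\hat p_1-p_1|\le\varepsilon$, the chosen edge is that of $a^*$, and*
$$|\hat c-c^*|+\|\hat\lambda-\lambda\|_1\le L^{-2}.$$
*Given such an outcome, all later tests in the attempt are correct with high probability.*

*Proof.* There are at most $(d+3)k^2$ pulls. The bounds on $\hat p_0$ and $\hat p_1$ fail with probability at most $4e^{-2L^{1/4}}$. Given them, each test errs with probability at most $e^{-k\Delta^2/8}$, and there are at most $L^2$ tests.

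Since $a^*_\ell<1$ and $\theta_\ell>0$, we have $\tau<\|\theta\|_1$. The segments therefore cross the hyperplane at
$$\omega_0=\frac\tau{\|\theta\|_1},\qquad\omega_j=\frac\tau{\|\theta\|_1-\eta\theta_j}\in[\omega_0,1).$$
Correct tests locate these values to within $2^{-k}$. As $(1/\omega_0-1/\omega_j)/\eta=\theta_j/\tau$, we get $\hat w=\theta/\tau+O(2^{-k}/\eta)$.

In the coordinates of the true edge, the constraint $\langle\hat w,a\rangle\ge1$ thus has the form (1), with coefficients perturbed by $O(2^{-k}/\eta)=o(L^{-2})$. The perturbed $\lambda$ still has positive entries, and the crossing is still interior to the edge. That crossing is therefore the unique cheapest feasible arm. □

We condition on such an outcome in Sections A.3–A.5. Every point used there is either $\mathbf 0$, or has $r\ge0$ and lies within $o(1)$ of $a^*$. All these points belong to the cube.

### A.3 Analysis of Search

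Assume $c^*<\Delta$, so that the attempt runs Search. By (1), $a(x)$ is positive exactly when
$$x\ge b:=c^*+\rho\|\lambda\|_1.$$
Fix an index $i$ with $c^*\in F_i$, and let $\sigma=\overline{\dim}_BF_i$.

**Lemma 15.** *With high probability, Search stops with $x^-<b\le x^+$. It makes at most $(\sigma+o(1))L/D$ negative update pulls, $O(L/\eta^2)$ positive update pulls, and $o(L)$ pulls in tests.*

*Proof.* The $2/T$-neighborhood of $F_i$ has measure at most $T^{\sigma-1+o(1)}$. Both this neighborhood and $W$ contain $[b-h,b+h]$, and conditioning on $W$ only increases the density there. Hence every interval $J\ni b$ of length at least $h$ satisfies
$$\pi_0(J)\ge2^{-i}\,h\,T^{1-\sigma-o(1)}=T^{-\sigma-o(1)}.\tag{5}$$

Let $Z_n$ be the logarithm of the product of the factors applied at the point $b$ in the first $n$ updates. Its increments are $O(1)$. On a negative pull, the conditional mean of the increment is
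$$D_-=\mathrm{kl}(p_0,\bar p)-\mathrm{kl}(p_0,\hat p_0)=D+O(\eta).$$
On a positive pull, since $p_1-\bar p=\eta\Delta+O(\varepsilon)$, the conditional mean is
$$D_+=\mathrm{kl}(p_1,\bar p)-\mathrm{kl}(p_1,\hat p_1)\ge2(p_1-\bar p)^2-O(\varepsilon^2)\ge\eta^2\Delta^2.$$

Let $N_n^-$ and $N_n^+$ count the negative and positive pulls among the first $n$ updates, and put $n^*=\lceil L/\eta^3\rceil$. By Azuma's inequality, with probability at least $1-n^*\exp(-\Omega(\eta^3L^{1/3}))$,
$$Z_n\ge D_-N_n^-+D_+N_n^+-L^{2/3}\tag{6}$$
at every step $n\le n^*$ that is reached. Assume (6), and assume that all tests are correct.

At a checkpoint we then have $b\in J:=(x^-,x^+]$. Every point of $J$ has received the same factors as $b$, so $e^{Z_n}\pi_0(J)=\pi_n(J)\le1$. If the search continues past a checkpoint $n\le n^*$, then $J$ is longer than $h$, and (5) and (6) give
$$D_-N_n^-+D_+N_n^+\le(\sigma+o(1))L.$$
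At such a checkpoint, $N_n^-\le(\sigma+o(1))L/D$ and $n=O(L/\eta^2)=o(n^*)$. Checkpoints are $k^2=o(L)$ updates apart. The search therefore stops before $n^*$, with the stated numbers of update pulls.

Each checkpoint uses $O(k\log L)$ pulls. Their total is $O((n^*/k^2)\,k\log L)=O(L^{3/4}\log^4L)$. □

### A.4 Analysis of ConfirmEdge

**Lemma 16.** *In the setting of Lemma 15, with high probability the attempt accepts, and the gaps of its pulls sum to at most $(C_\sigma+o(1))L$.*

*Proof.* Assume the conclusion of Lemma 15, so that $b-h\le x^-<b$. Then $z$ is negative and $z^+$ is positive. By (1), each $z_j$ is positive because $h\le\rho\lambda_j$, and $\hat a$ is positive because $h+\rho\|\lambda\|_1\le1/T$. The attempt uses $O(L/\eta^4)\le L^2$ pulls, so it is not abandoned.

With high probability, each empirical mean in ConfirmEdge is within $\varepsilon$ of the corresponding value $p_0$ or $p_1$. For the pool, this follows from Hoeffding's inequality and a union bound over the initial segments of $(\zeta_i)$ with lengths between $n_2$ and $L^2$. Thus $\underline p=p_1+O(\eta^2)$. The empirical mean $\hat\mu_z$ is below $\underline p$, and
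$$n_1\,\mathrm{kl}(\hat\mu_z,\underline p)\ge(1+\eta)(1-O(\eta^2))L>\beta.$$
Hence $U_z<\underline p$. Since $\underline p-x^-=p_1-c^*+O(\eta^2)$ and $p_1-c^*>p_0$, the same computation with $n_2$ gives $U_{\rm pool}<\underline p-x^-$. So the attempt accepts.

It remains to add up the gaps. Calibrate and the tests contribute $o(L)$. The positive update pulls and the pulls from $\mathcal P$ each have gap at most $2/L$, so they contribute $O(\eta^{-4})=o(L)$. The negative update pulls and the pulls of $z$ number
$$N\le(1+\sigma+o(1))L/D,$$
and each has gap at most $\Delta+2/L$. Finally, step 3 pulls arm $\mathbf 0$ exactly $(n_2-N)_+$ times, with gap $\Delta-c^*$. Up to $o(L)$, the total is at most
$$\Delta N+(\Delta-c^*)(n_2-N)_+=c^*N+(\Delta-c^*)\max\{N,n_2\}\le(C_\sigma+o(1))L.\qquad\square$$

### A.5 Analysis of ConfirmZero

**Lemma 17.** *If $c^*>\Delta$, then with high probability the attempt accepts, and the gaps of its pulls sum to at most $(K+o(1))L$.*

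*Proof.* By Lemma 14, the attempt runs ConfirmZero.

**The estimated program.** Interpret $\mathrm{kl}(p_1,q)$ as $\infty$ for $q\ge1$, and put
$$\kappa(c)=\min\{\mathrm{kl}(p_1,p_0),\ \mathrm{kl}(p_1,p_0+c)\}.$$
As a function of $(p_0,p_1,c)$, this is positive and Lipschitz near the true parameters. The constraints in (3) are equivalent to
$$\alpha_1\kappa(c^*)\ge1,\qquad\min_{q\in[0,1]}\{\alpha_0\,\mathrm{kl}(p_0,q)+\alpha_1\,\mathrm{kl}(p_1,q)\}\ge1.\tag{7}$$
Indeed, the minimum is attained in $[p_0,p_1]$, and $q=p_0$ already gives $\alpha_1\mathrm{kl}(p_1,p_0)\ge1$.

Near the true parameters, the minimizers are bounded above, because the objective has positive coefficients and a large constant pair is feasible. Taking $q=p_0$ and $q=p_1$ shows that they are bounded away from zero. For bounded $\alpha$, the left sides of (7) change by $O(\varepsilon)$ when the parameters are replaced by their estimates. They are also homogeneous of degree one in $\alpha$. It follows that $\hat\alpha$ satisfies (7) with $1-O(\varepsilon)$ in place of $1$, and that its true objective value is at most $K+O(\varepsilon)$.

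**Regret.** By Lemma 14, each $a_i^-$ is negative and each $a_i^+$ is positive. Their gaps are $c^*+O(\eta)$ and $c^*-\Delta+O(\eta)$, while arm $\mathbf 0$ has gap zero. The gaps therefore sum to at most $(K+o(1))L$. The attempt uses fewer than $L^2$ pulls.

**Acceptance.** Every batch has size $\Omega(\eta^2L)$, so with high probability all batch means are within $\varepsilon$ of their expectations. Assume this. Writing $\mathrm{kl}$ as cross-entropy minus entropy gives, uniformly in $q\in[0,1]$,
$$\mathrm{kl}(\hat\mu_a,q)\ge(1-O(\varepsilon))\,\mathrm{kl}(\mu(a),q)-O(\varepsilon).\tag{8}$$

Suppose that some instance $\nu'=(\theta',\tau',p_0',p_1')$, with least positive cost $c'$, satisfies $p_1'>p_0'+c'$ and $S(\nu')\le\beta$. No constant below depends on $\nu'$. Pinsker's inequality for the batch at $\mathbf 0$ gives $|p_0'-p_0|\le2\eta^2$. Put
$$V_i=\hat\alpha_0\,\mathrm{kl}(p_0,\mu'(a_i^-))+\hat\alpha_1\,\mathrm{kl}(p_1,\mu'(a_i^+)).$$
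We claim that $V_i\ge1-O(\eta^2)$ for all but at most $d-1$ indices $i$.

If $a_i^+$ is negative under $\nu'$, then $V_i\ge\hat\alpha_1\mathrm{kl}(p_1,p_0')\ge1-O(\eta^2)$. If both arms are positive under $\nu'$, then $V_i\ge1-O(\varepsilon)$ by (7). In the remaining case $a_i^-$ is negative and $a_i^+$ is positive under $\nu'$, and we call the pair *split*. The claim follows if fewer than $d$ pairs are split.

Suppose instead that at least $d$ pairs are split. Then $\langle\theta',u\rangle>0$, so the positive region of $\nu'$ has the form $c\ge c''+\langle\lambda',r\rangle$. Number the coordinates of $r$ from $1$ to $d-1$, and consider the polynomial
$$\phi(x)=c''-c^*+\eta\sum_{j=1}^{d-1}(\lambda_j'-\lambda_j)x^j.$$
Each split pair gives $|\phi(i/m)|\le2/L$. These include $d$ points of $[0,1]$ that are at least $1/m$ apart. By Lagrange interpolation, every coefficient of $\phi$ is $O(m^{d-1}/L)=o(\eta^2)$.

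Hence $\lambda'$ has positive entries, and so $c'\ge c''\ge c^*-\eta^2$. It follows that $p_1'>p_0+c^*-3\eta^2>p_1$. Every split pair then satisfies
$$V_i\ge\hat\alpha_1\,\mathrm{kl}(p_1,p_1')\ge\hat\alpha_1\,\kappa(c^*-3\eta^2)\ge1-O(\eta^2).$$
This proves the claim.

Since $d/m=O(\eta^2)$, the claim and (8) give $S(\nu')\ge(1+\eta)(1-O(\eta^2))L>\beta$. This is a contradiction, so the attempt accepts. □

### A.6 Proofs of Theorems 5, 9 and 11

Theorem 11 is immediate for $T<T_0$, so let $T\ge T_0$. On every instance, the attempts contribute at most $GL^2\lceil L\rceil$ to the regret. By Lemma 13, the rounds after an acceptance contribute at most
$$2+GT\cdot\frac{\lceil L\rceil}{TL}\le2+2G.$$
Gaps are nonnegative, so the truncated run of $\mathcal B$ contributes at most the regret of its full run. This proves Theorem 11.

Now take a regular instance. Let $C=C_\sigma$ if $c^*<\Delta$, and $C=K$ otherwise. By Lemmas 14, 16 and 17, with probability $1-o(L^{-4})$ the first attempt accepts and has total gap at most $(C+o(1))L$. On the complementary event, the attempts contribute $o(L^{-4})\,GL^2\lceil L\rceil=o(1)$ in expectation. The attempts are independent, so $\mathcal B$ is reached with probability at most $L^{-4L}\le1/T$ and contributes at most $G$. Thus
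$$\mathcal R_T\le(C+o(1))L.$$

This proves Theorem 9. Choosing $F_i=[0,1]$ gives the first part of Theorem 5. If $c^*\in F$, then for every $n$ we may choose $F_i\ni c^*$ with $\sigma\le\dim_PF+1/n$. The second part follows because $C_s$ is continuous and increasing in $s$. □

## B Lower bounds

We use the standard change-of-measure inequality (Kaufmann et al., 2016; Mehta et al., 2023, Lemma 70). For instances $\nu,\nu'$ and any event $A$ determined by the $T$ rounds,
$$\mathbb E_\nu\sum_{t=1}^T\mathrm{kl}(\mu(a_t),\mu'(a_t))\ge\mathrm{kl}\big(\Pr\nolimits_\nu(A),\Pr\nolimits_{\nu'}(A)\big)\ge\Pr\nolimits_\nu(A)\log\frac1{\Pr_{\nu'}(A)}-\log2.\tag{9}$$
Fix a consistent algorithm, which may be randomized.

**Lemma 18.** *Let $\nu$ and $\nu'$ be regular. Suppose the hyperplane is optimal in one of them and arm $\mathbf 0$ is optimal in the other. Then the left side of (9) is at least $(1-o(1))L$.*

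*Proof.* Choose $\delta>0$ below the least positive cost of both instances. Where the hyperplane is optimal, arms of cost below $\delta$ have gap bounded away from zero. In the other instance, the same is true of arms of cost at least $\delta$.

Consider the event that more than half of the pulls cost less than $\delta$. By consistency and Markov's inequality, its probability is at most $T^{-1+o(1)}$ in the former instance and at least $1-T^{-1+o(1)}$ in the latter. Apply (9) to this event or to its complement. □

### B.1 Counting the thresholds that need little evidence

Fix $c_0<c_1<c_2$ with $[c_0,c_2]\subset I$, and fix $\sigma>-1$. For $c\in[c_1,c_2]$, let $N_T(c)$ be the expected number of pulls, under $\nu_c$, of arms that are negative and cost at least $c_0$. Define
$$B_T=\big\{c\in[c_1,c_2]:\ \mathcal R_T(\nu_c)\le L^2\ \text{ and }\ D\,N_T(c)\le(1+\sigma)L\big\}.$$

**Lemma 19.** *The set $B_T$ can be covered by at most $T^{\sigma+o(1)}$ intervals of length $2L^3/T$. In particular, if $\sigma<0$, it is empty for all large $T$.*

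*Proof.* Put $w=L^3/T$. Let $A_c$ be the event that more than $T/2$ pulls have cost in $[c,c+w)$. Under $\nu_c$, an arm whose cost is outside this interval has gap at least $\min\{w,\Delta-c_2\}$, which equals $w$ for large $T$. Hence, for $c\in B_T$,
$$\Pr\nolimits_{\nu_c}(A_c)\ge1-\frac{2L^2}{wT}=1-\frac2L.$$

The instances $\nu_c$ and $\nu_{c_0}$ differ only on arms that are negative under $\nu_c$ and positive under $\nu_{c_0}$. Such arms cost at least $c_0$. By (9), uniformly over $c\in B_T$,
$$\Pr\nolimits_{\nu_{c_0}}(A_c)\ge\exp\left(-\frac{(1+\sigma)L+\log2}{1-2/L}\right)=T^{-1-\sigma-o(1)}.\tag{10}$$

Let $Q$ be a maximal subset of $B_T$ whose points are at least $w$ apart. The events $A_c$ for $c\in Q$ are disjoint. Under $\nu_{c_0}$, every arm of cost at least $c_1$ has gap at least $c_1-c_0$. Consistency at the single instance $\nu_{c_0}$ therefore gives
$$\sum_{c\in Q}\Pr\nolimits_{\nu_{c_0}}(A_c)\le\frac{2\,\mathcal R_T(\nu_{c_0})}{(c_1-c_0)T}\le T^{-1+o(1)}.$$
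Together with (10), this yields $|Q|\le T^{\sigma+o(1)}$. By maximality, the intervals of radius $w$ around the points of $Q$ cover $B_T$. □

### B.2 Proof of Theorem 3

Fix $-1<s<\sigma$. Since $I$ is open, it is covered by countably many intervals $[c_1,c_2]$ as above, each with a choice of $c_0$ such that
$$(1+\sigma)(c_2-c_0)\le(\sigma-s)c_1/2.\tag{11}$$
Take $c$ in one of these intervals, and let $M_T(c)\ge N_T(c)$ be the expected number of negative pulls under $\nu_c$.

Replace $p_0$ by any $q\in(p_1-c,p_1)$. The new instance is regular, and arm $\mathbf 0$ is optimal in it. Applying Lemma 18 and letting $q\downarrow p_1-c$ gives
$$M_T(c)\ge\frac{(1-o(1))L}{\mathrm{kl}(p_0,p_1-c)}.$$
A negative arm has gap $\Delta-c$ plus its cost, so
$$\mathcal R_T(\nu_c)\ge(\Delta-c)M_T(c)+c_0N_T(c).$$

If $c\notin B_T$, then either $\mathcal R_T(\nu_c)>L^2$ or $N_T(c)>(1+\sigma)L/D$. In either case,
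$$\frac{\mathcal R_T(\nu_c)}L\ge C_\sigma(\nu_c)-\frac{(1+\sigma)(c-c_0)}D-o(1).$$
Now use (11) and the inequality $C_\sigma-C_s\ge(\sigma-s)c/D$. For all $T$ beyond a value that may depend on $c$,
$$c\notin B_T\quad\Longrightarrow\quad\frac{\mathcal R_T(\nu_c)}L\ge C_s(\nu_c)+\frac{(\sigma-s)c}{4D}.\tag{12}$$

**Part (a).** Take $s<\sigma<0$. By Lemma 19, $B_T$ is eventually empty, so the inequality in (12) holds for all large $T$. Let $s\uparrow0$.

**Part (b).** If $\limsup_T\mathcal R_T(\nu_c)/L\le C_s(\nu_c)$, then (12) places $c$ in $\bigcap_{T\ge n}B_T$ for some $n$. For every large $T$, Lemma 19 covers this intersection by $T^{\sigma+o(1)}$ intervals of length $T^{-1+o(1)}$. Its upper box dimension is therefore at most $\sigma$. The set in part (b) is covered by countably many such intersections, so its packing dimension is at most $\sigma$. Let $\sigma\downarrow s$.

**Part (c).** Take $s<\sigma<1$. By Lemma 19, $B_{2^n}$ has outer measure at most $2^{-n(1-\sigma-o(1))}$, which is summable. By the Borel–Cantelli lemma, almost every $c$ belongs to only finitely many of these sets. Apply (12), and let $s\uparrow1$ along a sequence. If the algorithm does not use the horizon, $\mathcal R_T$ is nondecreasing in $T$, and the bound extends from powers of two to all $T$. □

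### B.3 Proof of Proposition 8

In the stated instance, $\mathbf 1$ is the only positive arm, and every other arm has gap at least $\Delta/2$. For each $j$, let $\nu^j$ have the same $p_0,p_1$, with $\theta=\mathbf 1-e_j$ and $\tau=d-1$. Its positive arms form the edge through $\mathbf 1$ in direction $j$, and arm $\mathbf 1$ has gap $v_j>0$.

The event that $\mathbf 1$ is pulled more than $T/2$ times has probability $1-o(1)$ in the stated instance and at most $T^{-1+o(1)}$ under $\nu^j$. By (9), the arms of that edge other than $\mathbf 1$ receive at least $(1-o(1))L/D$ pulls in expectation. These $d$ sets of arms are disjoint, and summing over them gives the result. □

### B.4 Proof of Theorem 10

Put $\gamma=\sqrt{KD/(d\Delta)}$. We may assume that $\gamma<1/3$, and that $\mathcal R_T/L\to\Gamma\le K$ along a subsequence attaining the limit inferior.

Since $c^*<\min_jv_j$, the arm $a^*$ lies on a coordinate axis, and $\max_j\theta_j/v_j=\tau/c^*$. Rescale $(\theta,\tau)$ so that $\tau=c^*$. Then $\theta_j\le v_j$ for every $j$.

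Consider the expected number of positive pulls, and the expected number of negative pulls of cost at least $(1-2\gamma)c^*$. Both are $O(L)$ along the subsequence. Passing to a further subsequence, let their ratios to $L$ converge to $\alpha_1$ and $\alpha_0$ respectively. Then
$$\Gamma\ge(1-2\gamma)\big(c^*\alpha_0+(c^*-\Delta)\alpha_1\big).\tag{13}$$
We show that $(\alpha_0,\alpha_1)/(1-\gamma)$ is feasible for (3).

If $p_0+c^*<1$, replace $p_1$ by $q\in(p_0+c^*,1)$. Applying Lemma 18 and letting $q\downarrow p_0+c^*$ gives $\alpha_1\mathrm{kl}(p_1,p_0+c^*)\ge1$.

Next fix $q\in(p_0,p_1]$. For each $j$, define
$$\nu^j=\Big(\theta+\frac{c^*v_j}{q-p_0}\,e_j,\ \ (1-\gamma)c^*,\ \ p_0,\ \ q\Big).$$
In $\nu^j$, coordinate $j$ has ratio at least $c^*/(q-p_0)>1$, and all other ratios are at most $1$. The cheapest positive arm is therefore unique and lies on axis $j$. Its cost is at most $(1-\gamma)(q-p_0)$, which is less than both $q-p_0$ and $v_j$. So $\nu^j$ is regular, and its hyperplane is optimal.

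Every arm that is positive under $\nu$ remains positive under $\nu^j$. An arm of cost below $(1-2\gamma)c^*$ has $\langle\theta,a\rangle<(1-2\gamma)c^*$, so it is positive under $\nu^j$ only if $v_ja_j>\gamma(q-p_0)$. Let $N_j$ be the expected number of negative pulls with this last property under $\nu$. Lemma 18 gives
$$\alpha_1\,\mathrm{kl}(p_1,q)+(\alpha_0+N_j/L)\,\mathrm{kl}(p_0,q)\ge1-o(1).$$

Under $\nu$, the gap of a negative arm equals its cost, so $\gamma(q-p_0)\sum_jN_j\le\mathcal R_T$. Convexity gives $\mathrm{kl}(p_0,q)/(q-p_0)\le D/\Delta$. Averaging over $j$ and taking the limit,
$$\alpha_0\,\mathrm{kl}(p_0,q)+\alpha_1\,\mathrm{kl}(p_1,q)\ge1-\frac{\Gamma D}{d\gamma\Delta}\ge1-\gamma.$$
By continuity, this also holds at $q=p_0$. Hence $(\alpha_0,\alpha_1)/(1-\gamma)$ is feasible, and (13) yields
$$\Gamma\ge(1-2\gamma)(1-\gamma)K\ge(1-3\gamma)K.\qquad\square$$
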